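# Internal Execution of Arbitrary Tree Search with Constant Token Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A search wrapper does two things for a language model: it decides which thought to extend, and it shows the model only the path leading to that thought. Existing Transformer constructions internalize the first function for particular algorithms. We ask whether a causal Transformer, whose context can only grow, can take over both functions for every algorithm. We prove that any word-RAM wrapper around any softmax Transformer with bounded attention scores compiles into one causal Transformer that reproduces the distribution of the entire search to any prescribed accuracy. For any fixed $\varepsilon>0$, a run with $n$ model calls and $t$ wrapper instructions takes at most $n+\varepsilon t+1$ tokens. Depth grows by a constant factor, width by a constant factor plus a polylogarithmic term, and the number of heads by a logarithmic factor. The construction cancels abandoned branches with negative copies of their tokens. For simulations that copy and reweight cached tokens using polylogarithmic labels, we also prove two lower bounds. Without cancellation, the optimal overhead is $\Theta(\log n/\log\log n)$, even for depth-first search. For graph-structured contexts, the overhead is at least $n^{1/2-o(1)}$, even with cancellation.

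## 1. Introduction

A language model can explore alternatives in two ways. It can write one long sequence that contains its failed attempts (Gandhi et al., 2024), or an outside program can grow a tree of thoughts and call the model on one branch at a time (Yao et al., 2023).

Fukushima & Suzuki (2026) ask whether that program can be moved inside the Transformer. They construct controllers for greedy search and depth-first search (DFS). In their generative setting, candidates come from a fixed map applied to a single token. In Tree-of-Thought search, however, the generator is itself a Transformer, and it attends to the whole path from the root. The wrapper must therefore also hide every other branch, and restore an old branch when the search returns to it.

This second function is the obstacle to a general theorem. The cached keys of a causal Transformer are fixed before it knows which branches will be abandoned. Replaying the path after each jump can take $\Theta(n^2)$ tokens for $n$ nodes. Tagging tokens with path addresses works for shallow trees, but immutable labels that decide ancestry in a growing tree need $\Omega(n)$ bits in the worst case (Cohen et al., 2010). Does the ability to change the context give external search an asymptotic advantage in the number of tokens?

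We show that it does not. The numerator and denominator of softmax attention are sums over tokens, so a token can be removed by appending a copy with the opposite sign. For DFS this costs one extra copy per node. General search can jump between distant branches, and cancelling at every jump is as expensive as replay. Our main technical result is an online arrangement of $O(n)$ signed copies from which every root path can be read at any time.

### 1.1. Contributions

**A simulation theorem for every wrapper.** We compile a wrapper and its language model into a single causal softmax Transformer with constant token overhead (Theorem 4.1). The guarantee is closed-loop and holds for every tree shape and expansion order.

**A linear-cost representation of all root paths.** Under arbitrary leaf insertions, we maintain an append-only list of $O(n)$ signed copies in which each root path is a sum of $O(\log n)$ blocks (Theorem 3.1).

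**A tight bound for simulations without cancellation.** Masking and copying alone have optimal overhead $\Theta(\log n/\log\log n)$ with polylogarithmic labels (Theorem 5.1).

**A separation between trees and graphs.** If a thought may inherit the contexts of two parents, even signed copying has polynomial overhead (Theorem 5.2).

### 1.2. Related work

**Search controllers in Transformers.** The closest work is Fukushima & Suzuki (2026), whose rollout guarantee covers explicit trees. Kim et al. (2026) implement several search policies with externally supplied expansions and width linear in the search budget. Yang et al. (2026) and Ma & Sojoudi (2026) prove that search behavior can be learned on trees and graphs, respectively. These results concern search over externally specified instances or with a tokenwise generator. Ours covers a Transformer generator conditioned on the path.

**Simulation of algorithms.** Li et al. (2026b) simulate word-RAM programs with polylogarithmic overhead over a fixed alphabet. Our control layers use their idea of logging writes and retrieving the latest one, with word-sized tokens. RAM simulation alone does not give our theorem, since evaluating attention on a RAM in the usual way takes time at least proportional to the path length at each call.

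**Context management.** Tree attention masks (Miao et al., 2024), reduction rules (Yang et al., 2025) and cache editing (Li et al., 2026a) remove unwanted context from outside the model. Phua et al. (2026) find that Transformers trained on cumulative search traces depend on irrelevant history, and repair this with a custom mask. We use only the causal mask.

**Cancellation and data structures.** Deleting from an invertible aggregate by subtraction goes back at least to Bentley & Saxe (1980). Signed attention appears in Ye et al. (2025), and the linear-attention backtracking head of Ma & Sojoudi (2026) cancels completed excursions to find a parent. Our tracks are an online, signed form of the ladders of Bender & Farach-Colton (2004). Growing trees in mutable memory are treated by Gabow (1990) and Alstrup & Holm (2000). Our lower bounds adapt the charging over a tree of time intervals of Pătraşcu & Demaine (2006) and the label counting of Gavoille et al. (2004).

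## 2. Problem Formulation and Model Interface

Throughout, $S\ge2$ is a budget and norms are Euclidean. The root of a tree has depth $\mathrm{dep}=1$. The set $\mathrm{Anc}(v)$ consists of $v$ and its ancestors.

### 2.1. Base models

A base model $G$ has $L\ge1$ layers, $J$ heads, width $p$, and a vocabulary $\Sigma$ of size polynomial in $S$. On a string $a_1\cdots a_m$ it sets $x_j^0=\mathrm{emb}(a_j,j)\in\mathbb R^p$. Each head of layer $\ell$ has tokenwise maps $Q,K,V:\mathbb R^p\to\mathbb R^{p/J}$. At position $j$ it outputs $N/Z$, where

$$(N,Z)=\sum_{i\le j}e^{\langle Q(x_j^{\ell-1}),\,K(x_i^{\ell-1})\rangle}\,\big(V(x_i^{\ell-1}),\,1\big).\tag{1}$$

A tokenwise map $\psi_\ell$ computes $x_j^\ell$ from $x_j^{\ell-1}$ and the $J$ head outputs. The next symbol has law $G(\cdot\mid a_1\cdots a_m)=\mathrm{softmax}(\mathrm{out}(x_m^L))$. The tokenwise maps may include residual connections, normalization and feed-forward networks.

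For $B,M\ge1$, call $G$ *$(B,M)$-regular* if the following hold on all strings of length at most $S$.

- Queries and keys have norm at most $\sqrt B$. States and values have norm at most $M$.
- Each map $f\in\{Q,K,V,\psi_\ell,\mathrm{out}\}$ is defined everywhere. It satisfies $\|f(z)-f(z_0)\|\le M\|z-z_0\|$ whenever $z_0$ occurs as its argument and $\|z-z_0\|\le1$.

### 2.2. External search wrappers

A wrapper $W$ is a fixed word-RAM program with constantly many registers and words of $\Theta(\log S)$ bits. It has the usual arithmetic, bitwise, comparison and memory instructions, and two kinds of *calls*.

- $\mathsf{Extend}(u,a)$ creates a child $v$ of any existing node $u$, labeled by the symbol $a$. It returns $v$ and a sample from $G(\cdot\mid\mathrm{path}(v))$, where $\mathrm{path}(v)$ lists the labels from the root to $v$. The first such call creates the root.
- $\mathsf{Coin}$ returns a uniform symbol.

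Inputs have at most $S$ words, and $W$ always halts within $S$ instructions. For a given run, $t$ is the number of instructions and $n\le t$ the number of calls. A model call thus costs the wrapper one step, however long the path is.

Depth-first, breadth-first, best-first and Monte Carlo tree search all fit this interface, with evaluations obtained by prompting as in Yao et al. (2023).

### 2.3. Controller class and rounded rollout

A token is a string of $O(\log S)$ bits, the order of one node identifier in Fukushima & Suzuki (2026). It consists of a *control part* and a *symbol part*.

A controller alternates tokenwise layers with causal residual attention layers

$$x_j\mapsto x_j+\sum_h\sum_{i\le j}\mathrm{softmax}_{i\le j}(x_i^\top B_hx_j)\,V_hx_i .$$

A tokenwise layer is a constant-depth network of $O(p)+\mathrm{polylog}(S)$ gates. The gates are affine maps, ReLUs, products (as in gated linear units), normalizations $z\mapsto z/\|z\|$, and the unchanged tokenwise maps of $G$.

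In a *rounded rollout*, the last position outputs a vector, which is rounded to give the next control part, and logits, from which the next symbol part is sampled. The token is appended. Nothing else is done outside the model.

### 2.4. Ledgers

The following abstraction isolates the cost of managing contexts. Nodes arrive one at a time, each naming its parents among the earlier nodes.

A *ledger of width $w$* consists of a fixed function $\chi:\{0,1\}^w\times\{0,1\}^w\to\mathbb R$ and an online, possibly randomized, algorithm. When $v$ arrives, the algorithm appends *cells* $(u,\xi)$, where $u$ is any node that has arrived and $\xi$ is a $w$-bit label. It then issues $w$-bit *queries* $q_1,\dots,q_r$ such that

$$\sum_{j=1}^r\ \sum_{\text{cells }(u,\xi)\text{ so far}}\chi(q_j,\xi)=\mathbf 1\{u\in\mathrm{Anc}(v)\}\qquad\text{for every node }u.\tag{2}$$

The *cost* is the total number of cells and queries.

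A cell models a cached copy of a node's keys and values. A query models all the information that one token uses, across its heads, to reweight these copies. Equation (2) says that the reweighted sum equals (1), whatever the keys and values are. A ledger is *nonnegative* if $\chi\ge0$. Attention masks, path addresses and replay all give nonnegative ledgers.

## 3. Approximation Analysis: Transformer Constructions

We first construct the ledger and then realize it by attention. Proofs are in Appendices A and B.

Our cells are labeled by a sign, the depth of their node, and the name of a *track*. A *block* is a pair $(A,I)$ of a track and a dyadic interval $I=(j2^i,(j+1)2^i]$. Its cells are those on track $A$ with depth in $I$. We write $[x]$ for the formal basis vector of a node $x$.

**Theorem 3.1 (Linear-cost signed ledger).** *A deterministic word-RAM algorithm appends signed cells, as a tree grows by arbitrary leaf insertions, with the following properties.*

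1. *The first $n$ insertions take $O(n)$ time, and hence append $O(n)$ cells.*
2. *Between insertions, every node $u$ has a list of at most $2\log_2(\mathrm{dep}(u)+1)$ blocks whose cells have signed sum $\sum_{x\in\mathrm{Anc}(u)}[x]$. Each entry of the list is computable in worst-case constant time.*

*In particular, trees with $n$ nodes have a ledger of width $O(\log^2n)$ and cost $O(n)$.*

Each track follows an approximately longest branch. When a rival branch becomes much longer, the track cancels its tail and follows the rival. A repair of size $s$ needs a fork with two arms of length $\Omega(s)$, so it can be charged to nodes of height $\Theta(s)$. Each node is then charged at only constantly many scales, which is why no logarithmic factor appears.

To state the construction, define a *trace format* as an encoding of runs by token sequences that follow a prompt containing the input. Each control part is determined by the preceding tokens. Each symbol part is either the sample returned by an $\mathsf{Extend}$ call or an independent uniform symbol.

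**Theorem 3.2 (Teacher-forced approximation).** *Fix a wrapper $W$ and $\varepsilon\in(0,1]$. There is a trace format with at most $n+\varepsilon t+1$ tokens after the prompt for which the following holds. For every $(B,M)$-regular $G$ and $\eta\in(0,1)$, some controller $F$ outputs, on every trace prefix containing the prompt, the exact next control part and a next-symbol law within total variation $\eta/S$ of the correct one. Uniform symbols are exact. The controller has:*

- *$2L+O(1)$ attention layers and width $O(p+\log^2S)$;*
- *$O(J\log S)$ heads per layer, which read their keys and values from a common set of $O(p+\log S)$ coordinates;*
- *weights, apart from those of $G$, of magnitude at most $(SpMe^B)^{O(L)}/\eta$.*

*The hidden constants depend only on $W$ and $\varepsilon$.*

Each layer of $G$ becomes two layers. In the first, every cell fetches the hidden state of its node. In the second, a constant number of heads per block and base head compute signed parts of (1), and a normalization gate divides their totals. The weights are polynomial in $S$ when $L$ is fixed, $B=O(\log S)$, and $p,M,1/\eta$ are polynomial in $S$.

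## 4. Rounded Autoregressive Execution

Only discrete tokens are fed back to the controller. Numerical errors therefore pass through the $L$ simulated layers but do not compound along the search. This gives our main result, proved in Appendix C.

**Theorem 4.1 (Internal execution of arbitrary tree search).** *Let $F$ be the controller of Theorem 3.2. On every input, its rounded rollout encodes a valid run of $W$. The law of that run is within total variation $\eta$ of the law of the external search by $W$ with model $G$. A run with $t$ instructions and $n$ calls uses at most*

$$n+\varepsilon t+1$$

*generated tokens.*

The run includes the generated tree, the order of expansion and the final answer, so every success probability is preserved up to $\eta$. If $t=O(n)$, rescaling $\varepsilon$ gives $(1+\varepsilon)n+1$ tokens. Their key–value cache then holds $O(nL(p+\log S))$ numbers. For $p\ge\log S$, this is within a constant factor of an external system that caches one node per call.

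## 5. Lower-Bound Analysis

Within the ledger model, constant overhead requires both the signs and the tree structure. Proofs are in Appendix D.

**Theorem 5.1 (Optimal overhead without cancellation).** *Let $n\ge4$ and $w\ge\log_2n$. There is a distribution on $n$-node trees, grown in depth-first order, on which every nonnegative ledger of width $w$ has expected cost*

$$\Omega\!\left(\frac{n\log n}{\log w}\right).$$

*Conversely, if $w\ge C\log^3n$ for a suitable constant $C$, a nonnegative ledger has cost $O(n+n\log n/\log w)$ for every tree and growth order.*

With signs, DFS needs only two cells per node: one on entering it and one on leaving it. Without signs, a polylogarithmic mask cannot describe which earlier attempts failed, and the surviving ones must be recopied at many time scales.

**Theorem 5.2 (Polynomial overhead for graphs).** *Let $n\ge3$ and $w\ge\log_2n$. There is a distribution on $n$-node directed acyclic graphs of in-degree at most two on which every ledger of width $w$ has expected cost $\Omega(n^{3/2}/w)$.*

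## 6. Conclusion

A causal Transformer can take over both the control logic and the context management of any tree-search wrapper with constant token overhead. Among simulations that copy and reweight cached tokens, this requires cancellation, and it fails for general graphs of thoughts.

The result concerns representation and does not show that training finds the controller. It bounds tokens and cache size, but does not preserve the number of arithmetic operations, since the controller attends to its whole history with more heads. Cancellation also requires numerical precision that grows with $B$. The lower bounds apply to ledgers, and extending them to arbitrary Transformers is open. So is removing the logarithmic factor in the number of heads.

## A. Signed Ledgers for Growing Trees

This appendix proves Theorem 3.1. A *vertical path* runs from a node to one of its descendants. The height $\mathrm{ht}(x)$ is the largest number of nodes on a vertical path starting at $x$, so leaves have height 1.

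We use one published result. On a word RAM, a tree can be maintained under leaf insertions so that insertions, and queries for the ancestor of a node at a given depth, take worst-case constant time (Alstrup & Holm, 2000). Any initialization linear in the capacity is absorbed by rebuilding whenever the tree doubles in size.

### A.1. Splitting a root path

**Lemma A.1 (Aligned pieces).** *Let $g\ge2$ be an integer and $d=\mathrm{dep}(u)$. The root path of $u$ splits into pieces, at most $2g-2$ for each $i\ge0$ with $2g^i\le d+1$, as follows. A piece of level $i$ has $g^i$ nodes, and its lowest node $z$ satisfies $g^i\mid\mathrm{dep}(z)$ and $\mathrm{ht}(z)\ge g^i$.*

*Proof.* Let $e_i$ be the largest nonnegative multiple of $g^i$ that is at most $d+1-g^i$, or $0$ if there is none. Then $d=e_0\ge e_1\ge\cdots$, and $e_i>0$ only if $2g^i\le d+1$. Since $e_{i+1}>d+1-2g^{i+1}$, we have $e_i-e_{i+1}<(2g-1)g^i$. Cut the depths $(e_{i+1},e_i]$ into intervals of length $g^i$. The lowest node $z$ of each has $\mathrm{ht}(z)\ge d-e_i+1\ge g^i$. □

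### A.2. Chains and tracks

Each node stores its parent, its depth and a track name $\mathrm{chain}(x)$. The *chain* $A$ is the set of nodes with $\mathrm{chain}(x)=A$. Each track stores two nodes, $\mathrm{top}(A)$ and $\mathrm{tip}(A)$. Cells are appended by two constant-time operations.

- $\mathsf{Grow}(A,y)$ applies if $y$ is a child of $\mathrm{tip}(A)$, or if $A$ is a fresh track, in which case we first set $\mathrm{top}(A)=y$. Append a positive cell for $y$ on $A$, and set $\mathrm{tip}(A)=y$ and $\mathrm{chain}(y)=A$. Then repeat six times, stopping at the root: replace $\mathrm{top}(A)$ by its parent and append a positive cell for that node on $A$.
- $\mathsf{Shrink}(A)$ appends a negative cell for $\mathrm{tip}(A)$ on $A$ and replaces $\mathrm{tip}(A)$ by its parent.

The cells of track $A$ therefore always sum to the vertical path from $\mathrm{top}(A)$ to $\mathrm{tip}(A)$. Define

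$$b(x)=\mathrm{dep}\big(\mathrm{tip}(\mathrm{chain}(x))\big)-\mathrm{dep}(x)+1.$$

**Inserting a leaf $v$.** If $v$ has a parent $u$ that was a leaf, call $\mathsf{Grow}(\mathrm{chain}(u),v)$. Otherwise grow a fresh track with $v$. Then do the following for $s=1,2,4,\dots$, as long as $s\mid\mathrm{dep}(v)$ and $s<\mathrm{dep}(v)$.

1. Let $z$ be the ancestor of $v$ at distance $s$. If the pair $(z,s)$ is marked, end the insertion. Otherwise mark it. The marks of a node occupy one word.
2. Let $y$ be the ancestor of $v$ at distance $\min\{3s-1,\mathrm{dep}(v)-1\}$. If $\mathrm{chain}(y)=\mathrm{chain}(z)$, go to the next $s$.
3. Otherwise *scan* the path from $v$ to $y$ for the highest node $x$ at distance at least $2s$ from $v$ with $b(x)\le s$. If there is one, *redirect* at $x$.

**Redirecting at $x$.** Let $A=\mathrm{chain}(x)$, and let $x^\star$ be the lowest node of chain $A$ on the path from $x$ to $v$. The *tail* is the part of the chain below $x^\star$. Call $\mathsf{Shrink}(A)$ once per tail node. Grow $A$ along the path from below $x^\star$ to $v$. Finally, grow a fresh track along the tail.

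**Lemma A.2 (Invariants).** *No value $b(x)$ is decreased by the initial growth step or by a completed redirection. Properties (I1) and (I2) hold after each of these, and (I3) holds between insertions.*

- *(I1) Every nonempty chain $A$ is a vertical path ending at the leaf $\mathrm{tip}(A)$.*
- *(I2) The path held by its track contains the chain and the $6|A|$ nearest proper ancestors of the chain's highest node, or all of them if there are fewer.*
- *(I3) If $s$ is a power of two and $x$ has a descendant at distance in $[2s,3s-1]$ whose depth is divisible by $s$, then $b(x)>s$.*

*Consequently, $\mathrm{ht}(x)\le6b(x)$ for every node between insertions.*

*Proof.* We use induction over the operations. The initial growth step preserves (I1) and (I2) and decreases no $b(x)$.

Consider a redirection at $x$. Since $b(x)\le s$, we have $x^\star\ne v$. Thus $x^\star$ is not a leaf, and the tail is a nonempty path ending at a leaf. Any other chain that meets the path from $x^\star$ to $v$ has its highest node on that path. It therefore loses an initial segment, possibly all its nodes, while its track is unchanged. This preserves (I1) and (I2) for that chain. Chain $A$ keeps its highest node. Both $A$ and the new chain extend their tracks upward by six nodes for each node gained. So (I1) and (I2) hold for all chains.

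We next check that the redirection decreases no value of $b$. By induction, $b(x)\le s$ also held before $v$ was inserted. By (I3) at that time, $x$ had no descendant at depth $\mathrm{dep}(v)$. Hence $v$ is a deepest descendant of $x$. After the redirection, the nodes from $x$ to $v$ have $b=\mathrm{ht}$, the largest possible value. Nodes of chain $A$ above $x$ receive a deeper tip. All other nodes keep their tips.

For (I3), fix $x$ and $s$ satisfying its hypothesis after the insertion. If a node other than $v$ witnesses the hypothesis, monotonicity gives the conclusion. Otherwise $v$ is the only descendant of $x$ at its depth. For each scale $s'\le s$, the ancestor $z'$ of $v$ at distance $s'$ lies below $x$. No earlier insertion can then have marked $(z',s')$, so the loop reaches step 2 at scale $s$.

There $x$ lies between $y$ and $z$. If $y$ and $z$ share a chain, it contains the path from $x$ to $z$, and $b(x)\ge s+1$. Otherwise either $b(x)>s$ already, or the scan redirects at or above $x$, giving $b(x)\ge2s+1$.

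Finally, the bound $\mathrm{ht}(x)\le6b(x)$ is trivial if $\mathrm{ht}(x)\le2$. Otherwise let $s$ be the largest power of two with $3s\le\mathrm{ht}(x)$. Then $x$ has descendants at all $s$ distances in $[2s,3s-1]$, and one of these depths is divisible by $s$. By (I3), $\mathrm{ht}(x)<6s<6b(x)$. □

### A.3. Total cost

**Lemma A.3 (Linear running time).** *The first $n$ insertions take $O(n)$ time.*

*Proof.* A marked pair $(z,s)$ has $s\mid\mathrm{dep}(z)$ and a vertical path of $s$ nodes immediately below $z$. For fixed $s$ these paths are disjoint, so there are at most $n/s$ marks at scale $s$ and $2n$ in total. Every loop iteration creates a mark, except possibly the last one of an insertion. Hence all work outside step 3 is $O(n)$.

A scan at scale $s$, with its redirection, takes $O(s)$ time. It remains to count scans.

Let $\nu_r$ be the number of nodes of height exactly $r$ in the final tree. Each node of height $r+1$ has a child of height $r$, so $\nu_1\ge\nu_2\ge\cdots$. Also $\sum_r\nu_r=n$.

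Fix $s$ and put $r=\lceil s/12\rceil$. Let $\mathcal T_r$ be the subtree of nodes of final height at least $r$. It has $\nu_r$ leaves. Call a node a *fork* if it has at least two children in $\mathcal T_r$. At most $2\nu_r$ edges of $\mathcal T_r$ lead from a fork to a child.

Suppose that $(z,s)$ causes a scan. Since $y$ and $z$ are in different chains, the path between them has an edge from a node $x$ to a child $x'$ outside the chain of $x$. Before this insertion, $\mathrm{ht}(x)\ge s+1$. Lemma A.2 thus gives $b(x)>s/6$. By (I1), the chain of $x$ continues to another child $x''$. Hence $b(x)\ge2$, and

$$\mathrm{ht}(x'')\ge b(x)-1\ge b(x)/2>s/12,\qquad \mathrm{ht}(x')\ge\mathrm{ht}(z)>s.$$

Heights never decrease. So $z\in\mathcal T_r$, and $z$ has a proper ancestor within distance $2s-1$ that is a fork.

Charge the scan to the edge leading toward $z$ from its lowest proper ancestor that is a fork. Between this edge and $z$, the tree $\mathcal T_r$ does not branch, so the edge and $\mathrm{dep}(z)$ determine $z$. That depth is a multiple of $s$ in a range of $2s-1$ values. Each edge is therefore charged at most twice, and there are at most $4\nu_r$ scans at scale $s$.

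By monotonicity of $\nu$,

$$\sum_{s=1,2,4,\dots}s\,\nu_{\lceil s/12\rceil}\le2\sum_{s=1,2,4,\dots}\ \sum_{s/2<j\le s}\nu_{\lceil j/12\rceil}=2\sum_{j\ge1}\nu_{\lceil j/12\rceil}=24n.$$

Thus the scans also take $O(n)$ time. □

*Proof of Theorem 3.1.* Part 1 is Lemma A.3. For part 2, apply Lemma A.1 with $g=2$. Consider a piece with $2^i$ nodes, depth interval $I$ and lowest node $z$, and let $A=\mathrm{chain}(z)$. Then

$$2^i\le\mathrm{ht}(z)\le6b(z)\le6|A|.$$

By (I2), the path held by track $A$ contains the piece. The cells of the block $(A,I)$ therefore sum exactly to it. Computing the block takes constantly many arithmetic operations, one level-ancestor query and one lookup of $\mathrm{chain}$.

For the last assertion, let a query encode the list of blocks. Let $\chi$ be the sign of the cell if it belongs to a listed block, and zero otherwise. □

## B. Approximation Analysis: Full Constructions

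This appendix proves Theorem 3.2.

### B.1. Trace format

Combine $W$ and the algorithm of Theorem 3.1 into one machine, using disjoint parts of memory. The machine executes $\mathsf{Extend}(u,a)$ in three stages.

1. It allocates the new node $v$ and a private track, never used again.
2. In the *home step* of $v$, it emits a positive cell for $v$ on the private track and requests a sample. Its registers hold $u,v,a,\mathrm{dep}(v)$ and the name of that track.
3. It inserts $v$ into the ledger, emitting at most one cell per step.

At the home step, take the blocks of $u$ (none if $v$ is the root) and add the block containing the private cell. We call these the *blocks of $v$*. They fit in a list of $m=O(\log S)$ entries, and their cells so far sum to $\sum_{x\in\mathrm{Anc}(v)}[x]$. Unused entries name a track with no cells.

By Theorem 3.1, the machine takes at most $C_0t$ steps for a constant $C_0$. Let $k=\lceil C_0/\varepsilon\rceil$. Divide the run into *batches*, ending a batch after $k$ steps, at a home step or $\mathsf{Coin}$, or on halting. There are at most $n+\varepsilon t+1$ batches.

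Each batch produces one token. Its control part holds its position index, the resulting program counter and registers, and the at most $k$ memory writes of the batch. Its symbol part holds the requested sample, or a uniform symbol if none was requested. The next batch reads that symbol.

The prompt consists of a flagged *sink* token, one write record per input word, and a token with the initial configuration. There are at most $T=3S+3$ positions in all.

A batch is executed at the position holding its starting configuration. That position has $k$ *slots* for the cells of the batch. Each slot has a sign $\sigma\in\{-1,0,1\}$, with $\sigma=0$ when it is empty. Positions that execute no batch have empty slots. The *home position* of $v$ is the one that executes its home step. Every cell for $v$ lies at or after that position.

### B.2. Control layers

**Lemma B.1 (Exact execution).** *On every trace prefix, $O(1)$ layers with $O(\log S)$ heads and width $O(\log^2S)$ compute exactly, at each position executing a batch, the next control part and the slots. At a home position they also compute the node's symbol, depth and blocks.*

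*Proof.* Every instruction other than a memory read is computed on bits by a constant-depth threshold circuit of size $\mathrm{polylog}(S)$. This is classical except for integer division, which has constant-depth threshold circuits of size polynomial in the word length by Hesse et al. (2002). ReLUs simulate threshold gates exactly, since $\mathbf 1\{z\ge1\}=z_+-(z-1)_+$ for integer $z$.

To read address $\alpha$, use one head for each of the $k$ write fields of a token. Give source position $c\in\{0,\dots,T-1\}$ the score

$$(\log5)\,\Big(c-T\big(\mathrm{Ham}(\alpha,\alpha_c)+1-f_c\big)\Big),$$

where $\alpha_c$ is the address in the field and $f_c$ indicates that the field is used. Hamming distance is bilinear in the bits and their complements, so this is a legal score.

The scores are distinct integer multiples of $\log5$. All positions other than the maximizer thus have total weight at most $\sum_{j\ge1}5^{-j}=1/4$. The ramp $z\mapsto2(z-1/4)_+-2(z-3/4)_+$ recovers the maximizer's index and write field exactly. If this field contains a write to $\alpha$ at some position, the maximizer is the latest such position. A circuit selects the latest matching write among the $k$ results and the writes already made at the current position, and returns zero if there is none.

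Consequently, any constant number of machine steps can be executed in $O(1)$ layers with $O(1)$ heads and $O(\log S)$ coordinates. We first execute the batch. We then run the $m$ constant-time block computations in parallel, each with its own scratch coordinates. □

### B.3. Model layers

Let $\lambda\ge2$ be a scale parameter. Write $x_v^\ell$ for the layer-$\ell$ state of $G$ at the last position of $\mathrm{path}(v)$. Since $G$ is causal, the states at the other positions of that string are the $x_u^\ell$ for the proper ancestors $u$ of $v$.

Every position has a state register, clipped coordinatewise to $[-M,M]$ after each update. At the home position of $v$, denote it by $\hat x_v^\ell$ and initialize it to $\hat x_v^0=x_v^0$. Its contents at other positions matter only through the clipping bound. Layer $\ell$ of $G$ is simulated as follows.

**Fetching states.** For a slot with node $u$, one head scores source position $c$ by

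$$-(\log\lambda)\big(\mathrm{Ham}(u,v_c)+1-f_c\big).$$

Here $f_c$ now indicates a home position, and $v_c$ is its node. The head copies the source's state register into a register of the slot. The home position of $u$ has score $0$, and all others have score at most $-\log\lambda$. For a nonempty slot, the result $\tilde x$ therefore satisfies

$$\|\tilde x-\hat x_u^{\ell-1}\|\le2M\sqrt p\,T/\lambda.\tag{3}$$

**Summing blocks.** Use one head for each triple of a base head, an entry of the block list and a slot index. Consider the home position of $v$ and its block $(A,I)$, with $|I|=2^i$.

Let $\sigma_c$ and $\tilde x_c$ be the sign and fetched state of the chosen slot at source position $c$. Let $D_c$ count the bits in which that slot disagrees with the block. We compare all bits of the track name and all but the lowest $i$ bits of $\mathrm{dep}-1$, which are constant on $I$. A cell belongs to the block exactly when $D_c=0$. The head has score

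$$|\sigma_c|\Big(\big\langle Q(\hat x_v^{\ell-1}),K(\tilde x_c)\big\rangle-D_c\log\lambda\Big)+\mathbf 1\{c\text{ is the sink}\}\log\lambda$$

and value $\lambda\sigma_c\,(V(\tilde x_c),1)$.

This score is bilinear in features prepared by the preceding tokenwise layer. The source features are the sink flag, and the products of $|\sigma_c|$ with the key, the label bits and their complements. The query puts weight zero on the ignored depth bits. Source features are thus shared by all blocks.

The sink makes each softmax denominator close to $\lambda$, a device similar to one used by Giannou et al. (2023). We can therefore let all $km$ heads of a base head add their outputs into one initially zero register $(\hat N,\hat Z)$.

**Dividing.** Normalize the vector $(1/\lambda,\hat Z)$ and multiply its first coordinate by $\lambda$. This gives $1/Z'$, where $Z'=(\hat Z^2+\lambda^{-2})^{1/2}$. Apply $\psi_\ell$ to the old state and the $J$ vectors $\hat N/Z'$, and clip the result to obtain $\hat x_v^\ell$.

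After layer $L$, the logits are $\mathrm{out}$ of the state register, multiplied by the home flag. They vanish at all other positions, which gives exactly uniform symbols there.

### B.4. Error analysis

Let $\delta_\ell=\max_v\|\hat x_v^\ell-x_v^\ell\|$ over the home positions of a trace prefix. Then $\delta_0=0$.

**Lemma B.2 (One-layer error).** *There is $\Gamma=(SpMe^B)^{O(1)}\ge1$ such that $\delta_\ell\le\Gamma(\delta_{\ell-1}+1/\lambda)$ whenever the right side is at most 1.*

*Proof.* Define

$$\delta=\delta_{\ell-1}+\frac{2M\sqrt p\,T}{\lambda},\qquad 
\Delta=\frac1\lambda+km\Big(\frac{6MT^2e^{8B}}{\lambda}+10TM^2\sqrt B\,e^{4B}\delta\Big),$$

and $\Delta'=\delta+4M\sqrt J\,e^B\Delta$. Choose $\Gamma$ of the stated size with $M\Delta'\le\Gamma(\delta_{\ell-1}+1/\lambda)$. The hypothesis then gives $M\delta\le1$, $\Delta\le e^{-B}/2$ and $\Delta'\le1$.

By (3), the querying state and the states in all nonempty slots are within $\delta$ of their true values. The computed queries, keys and values thus have error at most $M\delta$. The computed queries and keys have norm at most $2\sqrt B$, and the values have norm at most $2M$. Each computed inner product has magnitude at most $4B$ and error at most $3\sqrt B\,M\delta$. Hence each computed term $e^{\langle Q,K\rangle}(V,1)$ has norm at most $3Me^{4B}$, and differs from its true value by at most

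$$10M^2\sqrt B\,e^{4B}\delta.\tag{4}$$

These bounds also hold for nodes off the current path, because regularity bounds queries and keys separately.

A summing head outputs $(U+U')/(1+E/\lambda)$. Here $U$ is the signed sum of the computed terms in its block and slot, $U'$ is the contribution of the other cells, and $E$ is the sum of the exponentiated scores away from the sink. We have

$$\|U\|\le3MTe^{4B},\qquad\|U'\|\le3MTe^{4B}/\lambda,\qquad0\le E\le Te^{4B}.$$

The output is therefore within $6MT^2e^{8B}/\lambda$ of $U$.

Add the $km$ heads, and replace each computed term by its true value using (4). The true terms sum exactly to $(N,Z)$ in (1), because the cells of the blocks of $v$ sum to its root path. Since $|Z'-Z|\le|\hat Z-Z|+1/\lambda$, we obtain

$$\|\hat N-N\|\le\Delta,\qquad|Z'-Z|\le\Delta.$$

Now $Z\ge e^{-B}$ gives $Z'\ge e^{-B}/2$. Also $\|N/Z\|\le M$, since $N/Z$ is an average of values. Thus

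$$\Big\|\frac{\hat N}{Z'}-\frac NZ\Big\|\le\frac{\|\hat N-N\|+M|Z'-Z|}{Z'}\le4Me^B\Delta.$$

The argument of $\psi_\ell$ has error at most $\Delta'\le1$, so its output has error at most $M\Delta'$. Clipping cannot increase this error, as the true state lies in $[-M,M]^p$. □

*Proof of Theorem 3.2.* Set $\lambda=2SM(2\Gamma)^L/\eta$. Induction with Lemma B.2 gives $\delta_\ell\le(2\Gamma)^\ell/\lambda\le1$ for all $\ell\le L$. The logits at a home position therefore have error at most $\zeta=\eta/(2S)$ in each coordinate. Every computed probability is at least $e^{-2\zeta}$ times the true one, so the total variation error is at most $2\zeta=\eta/S$. The control parts are exact by Lemma B.1.

The controller has $O(1)$ control layers and two attention layers per layer of $G$. The summing layers have $kmJ=O(J\log S)$ heads. States, keys, values and accumulators occupy $O(p)$ coordinates, and control data and block queries occupy $O(\log^2S)$. Of the latter, only $O(\log S)$ coordinates are read on the source side of attention. All new weights are at most $\lambda\,\mathrm{poly}(S)$. The token bound was shown in Section B.1. □

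## C. Rounded Autoregressive Execution: Proofs

*Proof of Theorem 4.1.* Every symbol has positive probability under $G$. By exactness of the control parts and induction, every rollout is therefore the trace of a possible run of $W$, and it obeys the token bound.

Couple the rollout with the trace of the external search, token by token. While the prefixes agree, their next control parts agree, and uniform symbols can be coupled exactly. At a home position, Theorem 3.2 allows the next symbols to be coupled with failure probability at most $\eta/S$. A run has at most $S$ home positions, so the complete traces agree with probability at least $1-\eta$. The run is a function of its trace. □

## D. Lower-Bound Details

Both input distributions below are independent of the ledger. We may therefore fix its internal randomness and assume that it is deterministic. Its cost is always at least $n$, since every node needs a query.

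### D.1. Nonnegative ledgers

*Proof of the lower bound in Theorem 5.1.* Put $D=16w^3$ and $H=\lfloor\log_D(n-1)\rfloor$. If $H=0$, then $\log n/\log w=O(1)$ and there is nothing to prove. Otherwise let

$$n'=D^H\lfloor(n-1)/D^H\rfloor\ge(n-1)/2,\qquad\rho=\frac1{2H},\qquad y=8Hw.$$

Since $H\le\log_2n\le w$, we have $2y/D\le1/H$.

**The random search.** For $0\le i\le H$, divide the times $1,\dots,n'$ into consecutive *intervals of level $i$*, of length $D^i$. An interval of positive level has $D$ *children* at the level below.

Start with a root that stays live forever. At time $j$, attach a new live node $j$ to the most recent live node. After the ledger has processed it, toss an independent coin for each interval of level below $H$ that ends at $j$. With probability $\rho$ that interval *fails*, and all its nodes die.

A failure removes a suffix of the live nodes. They thus always form a root path, and the growth order is depth-first. Any nodes still needed to reach $n$ are appended to this path at the end.

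**One query reaches few uncopied intervals.** Say that $q\in\{0,1\}^w$ *touches* an interval $I'$ if $\chi(q,\xi)>0$ for some cell $(u,\xi)$ with $u\in I'$ that was appended during $I'$. This event is determined before the coin of $I'$ is tossed.

Fix $q$ and an interval $I$ of positive level. Reveal the coins in the order in which they are tossed. The probability that $q$ touches at least $y$ children of $I$, and that none of the first $y$ touched children fails, is at most $(1-\rho)^y\le e^{-4w}$.

There are at most $n\le2^w$ choices of $I$ and $2^w$ choices of $q$. With probability at least $1-4^we^{-4w}\ge3/4$, no pair has this behavior. Call this event $\mathcal G$.

On $\mathcal G$, a query issued during the second half of $I$ touches fewer than $y$ children in the first half. Otherwise it would touch a child that has already failed, and would give positive weight to a dead node. Since $\chi\ge0$, this contradicts (2).

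**Charging.** For an interval $I$ of positive level, define the following.

- $X_I$ is the set of nodes in its first half that are live when its second half begins.
- $c_I$ is the number of cells whose node and time of appending lie in different children of $I$.
- $r_I$ is the number of queries issued during $I$.

Some node $v$ in the second half of $I$ issues at most $2r_I/|I|$ queries. Every $u\in X_I$ is an ancestor of $v$, so one of these queries gives positive weight to a cell of $u$. Either that cell is counted by $c_I$, or the query touches the child containing $u$. Hence, on $\mathcal G$,

$$|X_I|\le c_I+\frac{2r_I}{|I|}\cdot y\cdot\frac{|I|}{D}\le c_I+\frac{r_I}{H}.$$

Each cell is counted by at most one $c_I$, and each query by at most $H$ of the $r_I$. On $\mathcal G$, the cost is therefore at least $X=\sum_I|X_I|$.

A node in the first half of a level-$i$ interval $I$ belongs to $X_I$ with probability $(1-\rho)^i\ge1/2$. Thus $\mathbb EX\ge n'H/4$, while always $X\le n'H/2$. We conclude that

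$$\mathbb E[\mathrm{cost}]\ge\frac{n'H}4-\frac14\cdot\frac{n'H}2=\frac{n'H}8=\Omega\!\left(\frac{n\log n}{\log w}\right).\qquad\square$$

*Proof of the upper bound in Theorem 5.1.* Apply Lemma A.1 to each new node, with $g=\lfloor w^{1/3}\rfloor\ge2$. When a level-$i$ piece with lowest node $z$ is first needed, append one cell labeled $(z,i)$ for each of its nodes. A single query lists the labels of all the pieces, and $\chi$ tests membership in the list. The list has $O(g\log^2n)$ bits, which is at most $w$ if $C$ is large enough.

Each such $z$ has depth divisible by $g^i$ and starts a vertical path of $g^i$ nodes. For fixed $i$ these paths are disjoint. Each level thus receives at most $n$ cells, and there are at most $1+\log_gn$ levels. □

### D.2. Directed acyclic graphs

*Proof of Theorem 5.2.* Let $m=\lfloor\sqrt{n/3}\rfloor$, and let $Y$ be a uniformly random $m\times m$ binary matrix. Create $m$ *source paths* with $m$ nodes each, followed by $m$ *row paths* with $2m$ nodes each. For $j\le m$, give the $j$th node of row $i$ the last node of source $j$ as an additional parent exactly when $Y_{ij}=1$. Add isolated nodes to reach $n$.

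If $u$ is any node of source $j$ and $v$ is any of the last $m$ nodes of row $i$, then $u\in\mathrm{Anc}(v)$ if and only if $Y_{ij}=1$.

Let $R$ be the cost of the ledger. In each source $j$, choose a node $u_j$ with the fewest cells. Among the last $m$ nodes of each row $i$, choose a node $v_i$ with the fewest queries. The $u_j$ have at most $R/m$ cells in total, and the $v_i$ have at most $R/m$ queries in total.

Record the labels and appending times of the cells of each $u_j$, and the arrival time and queries of each $v_i$. With list delimiters, this is a prefix-free description of $O(w(m+R/m))$ bits. Since $R\ge n\ge m^2$, its length is $O(wR/m)$.

The description determines the left side of (2) for every pair $(u_j,v_i)$, and hence determines $Y$. Its expected length is therefore at least the entropy $m^2$ of $Y$. It follows that $\mathbb ER=\Omega(m^3/w)=\Omega(n^{3/2}/w)$. □
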